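\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\varsigma}
\newcommand{\hs}{\widehat{\sigma}_n}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}

\title{Cram\'{e}r type bounds for the Studentized trimmed mean of symmetric unimodal observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $t_n$ be the trimmed $t$-statistic, in which $k$ of $n$ observations are removed from each end of the sample and the scale is estimated by the Winsorized variance. We prove that if the observations are independent, unimodal and symmetric about zero, and $k\le\alpha n$ with $\alpha<1/2$, then for all $x\ge0$
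\[
\PP(t_n>x)\le\bigl(1+C(k+1)^{-1/17}\bigr)\Bigl[1-\Phi\Bigl(x\big/\sqrt{1+Cx^2/n}\Bigr)\Bigr],
\]
where $C$ depends only on $\alpha$. No moment or further smoothness condition is imposed, and the observations need not be identically distributed. Thus, when $k\to\infty$, the normal tail is an upper bound up to a factor $1+o(1)$ for $x=o(n^{1/4})$, even for laws whose trimmed mean has no normal limit. This range cannot be enlarged in general. For i.i.d.\ observations whose quantiles satisfy a doubling condition, the bound is attained for $x=o(k^{1/6})$. Unimodality is essential: under intermediate trimming, the largest tail over all symmetric laws is $\exp\{-(1+o(1))x^2/4\}$ when $x\to\infty$ and $x=o(\sqrt k)$.
\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020):} 62G30, 60F10, 60E15, 62E20, 62G35.

\section{Introduction and main results}
\label{intro}

Let $X_1,\dots,X_n$ be independent real random variables with order statistics $X_{1:n}\le\dots\le X_{n:n}$, and let $k=k_n$ be an integer with $0\le k<n/2$. Write $\widehat W_i$ for the point of $[X_{k+1:n},X_{n-k:n}]$ nearest to $X_i$. The trimmed mean, the Winsorized sample variance and the Studentized trimmed mean are
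\begin{equation}
\label{tn}
T_n=\frac1n\sum_{i=k+1}^{n-k}X_{i:n},\qquad
\hs^2=\frac1n\sum_{i=1}^n\widehat W_i^2-\Bigl(\frac1n\sum_{i=1}^n\widehat W_i\Bigr)^2,\qquad
t_n=\frac{\sqrt n\,T_n}{\hs},
\end{equation}
where $0/0=0$ and $\pm c/0=\pm\infty$ for $c>0$. Up to the factor $(1-1/(n-2k))^{1/2}$, $t_n$ is the statistic that \citet{TM} proposed for inference about the centre of a symmetric long-tailed distribution. The trimming is called intermediate if $k\to\infty$ and $k/n\to0$, and heavy if $k/n$ stays away from zero.

For i.i.d.\ observations with distribution function $F$, the limit laws of $T_n$ were found by \citet{Stigler} under heavy trimming, and by \citet{CHM} and \citet{GP} under intermediate trimming. The limit is normal only when the quantile function $F^{-1}$ varies little near the trimming levels. Edgeworth expansions for the Studentized statistic were obtained under smoothness assumptions by \citet{HP} and \citet{GH06,GH14}.

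The relative error of the normal approximation, which governs confidence statements of high level, was studied by \citet{Gr16}. She proved that the tails of the normalized $T_n$ are asymptotically normal for $x\le c\sqrt{\log n}$. For intermediate trimming she assumed that $\EE|X_1|^p<\infty$ for some $p>c^2+2$, that $k/\log n\to\infty$, and that $k/n\to0$ at a logarithmic rate. For heavy trimming she assumed smoothness of $F^{-1}$ instead; see also \citet{Gr17}. More recently, \citet{OOR} obtained relative error bounds under a moment of order $p>2$, also for a version Studentized by the variance of the trimmed sample. Their conditions are $k\gtrsim x^2$ and $k=o(n^{(p-2)/(7p-8)})$, so that $x=o(n^{1/14})$.

These works do not require symmetry. However, each of their normal approximations restricts the tails of $F$ or the local behaviour of $F^{-1}$, and trimming is used precisely when the tails are unknown. For the untrimmed Student statistic there is a theory free of such restrictions. \citet{Efron} observed that under symmetry one can condition on the $|X_i|$ and reduce the problem to a weighted sum of random signs. The tails of such sums are at most a constant multiple of the normal tail \citep{Pin94,BGH}, and the multiple tends to one as $x\to\infty$ \citep{Pin12}; see also \citet{Benj} on long-tailed parents. The same conditioning handles sums trimmed by absolute value, such as those of \citet{HW}. It does not settle the problem for~\eqref{tn}, because there the signs determine both the retained observations and the denominator.

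Our aim is to bound the tails of $t_n$ by normal tails uniformly over all symmetric unimodal laws. We know of no earlier result of this kind, even for fixed $x$. A law is called unimodal if its distribution function is convex to the left of some point and concave to the right of it; an atom at that point is allowed. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\bP=1-\Phi$. Our main result is the following.

\begin{theorem}
\label{thm1}
For every $\alpha\in(0,1/2)$ there is a constant $C=C(\alpha)$ with the following property. If $X_1,\dots,X_n$ are independent, each of them is unimodal and symmetric about zero, and $0\le k\le\alpha n$, then for all $x\ge0$
\begin{equation}
\label{main}
\PP(t_n>x)=\PP(t_n<-x)\le\Bigl(1+\frac{C}{(k+1)^{1/17}}\Bigr)\,\bP\Bigl(\frac{x}{\sqrt{1+Cx^2/n}}\Bigr).
\end{equation}
In particular, if $k_n\to\infty$, $k_n\le\alpha n$ and $x_n=o(n^{1/4})$, then
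\begin{equation}
\label{zone}
\PP(t_n>x)\le(1+o(1))\,\bP(x)
\end{equation}
uniformly in $0\le x\le x_n$ and over all such laws of $X_1,\dots,X_n$.
\end{theorem}

The theorems are proved in Section~\ref{proofs}. We first comment on the statement.

The range in~\eqref{zone} does not depend on $k_n$, which may grow arbitrarily slowly, and one inequality covers both intermediate and heavy trimming. The class includes laws for which $T_n$ is not asymptotically normal. For example, the condition of \citet{CHM} fails when $\PP(|X_1|>y)=1/\log(e+y)$ and $k_n=\lfloor\sqrt n\rfloor$.

If the observations have a common unknown centre of symmetry, \eqref{zone} says that the interval
\[
\frac{n}{n-2k}\Bigl(T_n\pm\frac{x\hs}{\sqrt n}\Bigr)
\]
misses it with probability at most $2\bP(x)(1+o(1))$. This holds for nominal error probabilities as small as $e^{-o(\sqrt n)}$. The interval of Tukey and McLaughlin is slightly wider, so it has the same guarantee. The theorem also applies to paired comparisons from skewed populations, since the difference of two i.i.d.\ unimodal variables is symmetric and unimodal \citep[Chapter~1]{DJ}.

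\begin{remark}{\em
No matching lower bound holds over the whole class. Let the observations be i.i.d.\ and symmetric with $|X_1|=U^{-M}-1$, where $U$ is uniform on $(0,1)$. Let $M\to\infty$ with $n$ and $k$ fixed and $n-2k\ge2$. One retained observation then dominates the others, so $t_n^2\to n/((k+1)(n-k-1))$. Taking $x=(k+1)^{-1/2}$, we also see that the exponent $1/17$ in~\eqref{main} cannot be replaced by one larger than $1/2$. We have not optimized this exponent or the constant $C$.}
\end{remark}

The next theorem shows that~\eqref{zone} is an equality for regular laws, so that the leading constant in~\eqref{main} is exact. It does not need symmetry, and it follows from the approximation by Winsorized sums used by \citet{Gr16}. Put $\alpha_n=k_n/n$ and
\[
\mu_n=\int_{\alpha_n}^{1-\alpha_n}F^{-1}(u)\,du,\qquad \Delta(u)=F^{-1}(1-u)-F^{-1}(u).
\]

\begin{theorem}
\label{thm2}
Let the $X_i$ be i.i.d.\ with a nondegenerate unimodal distribution function $F$. Suppose that $k_n\to\infty$, $k_n\le\alpha n$ for some $\alpha<1/2$, and
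\begin{equation}
\label{doubling}
\Delta(\alpha_n/2)=O(\Delta(\alpha_n)).
\end{equation}
If $x_n=o(k_n^{1/6})$, then uniformly in $0\le x\le x_n$
\[
\PP\bigl(\pm\sqrt n\,(T_n-\mu_n)>x\hs\bigr)=(1+o(1))\,\bP(x).
\]
\end{theorem}

Condition~\eqref{doubling} is automatic under heavy trimming. It also holds whenever $\Delta$ varies regularly at zero, as it does for the normal, Student, Pareto and stable laws.

Finally, we show that unimodality cannot be dropped from Theorem~\ref{thm1} and that the range in~\eqref{zone} cannot be enlarged.

\begin{theorem}
\label{thm3}
Let the $X_i$ be i.i.d.\ with distribution function $F$.

{\em(i)} If $k_n\to\infty$, $k_n=o(n)$, $x_n\to\infty$ and $x_n=o(\sqrt{k_n})$, then
\[
\sup_{F\ \mathrm{symmetric}}\PP(t_n>x_n)=\exp\{-(1+o(1))\,x_n^2/4\}.
\]

{\em(ii)} If $F$ is uniform on $[-1,1]$ and $k_n=o(n^{1/4})$, then for every $c>0$
\[
\liminf_{n\to\infty}\frac{\PP(t_n>cn^{1/4})}{\bP(cn^{1/4})}\ge e^{7c^4/20}.
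\]
\end{theorem}

Part (i) separates the trimmed statistic from Student's. Under symmetry alone, the large critical values of $t_n$ must be multiplied by $\sqrt2$.

\begin{remark}{\em
Symmetry cannot be dropped from Theorem~\ref{thm1} either, even if $T_n$ is centred at $\mu_n$. Let $X_1$ be uniform on $(0,1)$ with probability $(k+1)/n$ and zero otherwise. This law is unimodal and $\mu_n>0$. Yet $T_n=\hs=0$ with probability tending to $1/2$ as $k\to\infty$.}
\end{remark}

\section{On our approach}
\label{approach}

In this section the $X_i$ are independent and have positive, symmetric, unimodal densities. Put $r=k+1$, $S=nT_n$ and $Q=n\hs^2$, so that $t_n=S/\sqrt Q$. The letters $N$ and $N'$ denote standard normal variables, independent of each other and of the sample.

Following \citet{Efron}, we separate signs from absolute values. Let $a_1>\dots>a_n$ be the ordered $|X_j|$, and let $\eps_i$ be the sign of the observation of absolute value $a_i$. The $\eps_i$ are independent fair signs, independent of $(a_i)$. We extend them to an infinite sequence of such signs.

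Let $\tau$ be the first index at which some sign occurs for the $r$-th time, and call that sign $\sg$. Let $\tau'$ be the index at which $-\sg$ occurs for the $r$-th time. Then $\tau<2r\le\tau'$, and the set
\[
I=\{i:\ \tau<i<\tau',\ \eps_i=\sg\}
\]
has $D=\tau'-2r$ elements. The sign $\sg$ is fair and independent of $D$. When $\tau'\le n$, the retained observations are those with index $\tau$, with index in $I$, or with index at least $\tau'$. Define
\[
m=\frac{a_\tau+a_{\tau'}}2,\quad \ell=\frac{a_\tau-a_{\tau'}}2,\quad
Y=\frac1D\sum_{i\in I}a_i,\quad B=\sum_{i>\tau'}\eps_ia_i,\quad v_j^2=\sum_{i>j}a_i^2,
\]
with $Y=m$ if $D=0$, and write $v=v_{\tau'}$. The two Winsorizing points are $\sg a_\tau$ and $-\sg a_{\tau'}$. Hence
\begin{equation}
\label{rep}
\begin{split}
S&=B+\sg(DY+2\ell),\\
Q&=v^2+\sum_{i\in I}a_i^2+2r(m^2+\ell^2)-\frac{(S+2k\sg\ell)^2}n .
\end{split}
\end{equation}

The usual treatment approximates $S$ by a sum of independent variables and needs regularity of $F^{-1}$ to make the remainder small. In our class the remainder need not be small. We keep the nonlinear term $\sg DY$ and show that its effect is offset by the growth of $m$ in the denominator.

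Assume that $k\le\alpha n$, and put
\[
\eta=\frac{1-2\alpha}4,\qquad \kappa=\frac12-\frac kn\ge2\eta,\qquad \Omega=\{D\le\eta n\}.
\]
We take $n\ge1/\eta$, so that $\tau'<n$ on $\Omega$. Let $s_d=d/\sqrt{2r+d}$, and on $\Omega$ set
\[
A^2=DY^2+2r(m^2+\kappa\ell^2),\quad V^2=v^2+A^2,\quad s=s_D,\quad \zeta=\frac{\sqrt D\,(Y-m)_+}{\ell}.
\]

\begin{lemma}
\label{lem1}
On $\Omega$ we have
\begin{gather}
Q\ge V^2-S^2/(\kappa n),\label{QV}\\
(DY/A)^2\le s^2+\zeta^2\min\{1,\ D/(2\kappa r)\}.\label{edge}
\end{gather}
\end{lemma}

\noindent{\bf Proof.} By the Cauchy--Schwarz inequality, and since $2k/n=1-2\kappa\le(1-\kappa)^2$,
\[
\frac{(S+2k\sg\ell)^2}n\le\frac{S^2}{\kappa n}+\frac{4k^2\ell^2}{(1-\kappa)n}\le\frac{S^2}{\kappa n}+2r(1-\kappa)\ell^2 .
\]
Together with~\eqref{rep} and $\sum_{i\in I}a_i^2\ge DY^2$, this gives~\eqref{QV}.

For~\eqref{edge} we may assume that $D\ge1$. Put $u=1+\zeta^2/(\kappa D)$. Then $Y^2\le(m+\ell\zeta/\sqrt D)^2\le(m^2+\kappa\ell^2)u$. By concavity in $u$,
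\[
\Bigl(\frac{DY}A\Bigr)^2\le\frac{D^2u}{Du+2r}\le s^2+\frac{2rD}{\kappa(2r+D)^2}\,\zeta^2 .
\]
The coefficient of $\zeta^2$ is at most $1/(4\kappa)$ and at most $D/(2\kappa r)$. The first bound is at most $1$ if $k\le n/4$. The second is at most $1$ on $\Omega$ if $k>n/4$. \hfill$\Box$

\begin{lemma}
\label{lem2}
We have
\begin{align}
\PP(D=d)&\le\frac{2\varphi(s_d)}{\sqrt{2r+d}}\exp\Bigl\{-\frac{d^4}{12(2r+d)^3}\Bigr\},&& d\ge0,\label{D1}\\
\PP(D=d)&\le\frac{4r+2d}{4r+d}\int_{s_{d-1}}^{s_d}2\varphi(u)\,du,&& d\ge1,\label{D2}\\
\PP(\zeta>z\mid D=d)&\le e^{-3z^2/2},&& z\ge0,\ d\le\eta n.\label{zeta}
\end{align}
\end{lemma}

\noindent{\bf Proof.} Let $j=2r+d$. Then $\PP(D=d)=2\binom{j-1}{r-1}2^{-j}=\frac{2r}j\binom jr2^{-j}$. By Stirling's formula,
\[
\binom jr2^{-j}\le\Bigl(\frac{j}{2\pi r(r+d)}\Bigr)^{1/2}e^{-jh(d/j)},
\]
where $h(u)=\frac12[(1+u)\log(1+u)+(1-u)\log(1-u)]\ge u^2/2+u^4/12$. This proves~\eqref{D1}. The function $d\mapsto s_d$ is concave with derivative $j^{-1/2}(4r+d)/(4r+2d)$, so~\eqref{D2} follows.

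For~\eqref{zeta}, condition on which of the $X_j$ make up the group $I$ and on the values of all the other observations. This fixes $D$, $\sg$, $a_\tau$ and $a_{\tau'}$. The only constraint on a member $X_j$ of the group is $a_{\tau'}<\sg X_j<a_\tau$. So the $d$ absolute values in the group are conditionally independent, with nonincreasing densities on $(m-\ell,m+\ell)$. Each is stochastically smaller than a uniform variable on that interval. Therefore, for $\lambda\ge0$, the conditional expectation of $\exp\{\lambda D(Y-m)/\ell\}$ is at most $(\sinh\lambda/\lambda)^d\le e^{d\lambda^2/6}$. Markov's inequality gives~\eqref{zeta}. \hfill$\Box$

\medskip
The next inequality is the reason for the leading constant $1$ in~\eqref{main}. It concerns a function of a Gaussian vector divided by the length of its gradient. Such ratios also arise, for polynomials, in the theory of Wald tests \citep{DX}.

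\begin{lemma}
\label{lem3}
Let $\mu:[0,\infty)\to[0,\infty)$ be nondecreasing and put $y(u)=\int_0^u\mu$. For all $c\ge0$ and $x>0$,
\[
\PP\Bigl(cN+\operatorname{sgn}(N')\,y(|N'|)>x\sqrt{c^2+\mu(|N'|)^2}\Bigr)\le\bP(x).
\]
\end{lemma}

\noindent{\bf Proof.} If $c=0$, use $y(u)\le u\mu(u)$. Otherwise scale so that $c=1$. With $w=\sqrt{1+\mu^2}$, the probability equals
\[
J(\mu)=\int_0^\infty\varphi(u)\bigl[\bP(xw(u)-y(u))+\bP(xw(u)+y(u))\bigr]\,du .
\]
If $\mu$ is constant, then $J(\mu)=\bP(x)$. By dominated convergence it is enough to treat step functions with finitely many steps. We show that $J$ does not decrease when the last step is lowered to the level of the preceding one. Induction on the number of steps then proves the lemma.

Let $\mu=\lambda$ on the last step $(z,\infty)$. There $w=\sqrt{1+\lambda^2}$ and $y(u)=y_0+\lambda(u-z)$. As long as $\lambda$ is at least the preceding level, we have $0\le y_0\le\lambda z$. Differentiation gives
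\[
\frac{\partial J}{\partial\lambda}=\int_z^\infty\varphi(u)\Bigl[\varphi(y-xw)\Bigl(u-z-\frac{x\lambda}w\Bigr)-\varphi(y+xw)\Bigl(u-z+\frac{x\lambda}w\Bigr)\Bigr]du .
\]
Put $b=(\lambda z-y_0)/w\ge0$ and $p=(z+\lambda y_0)/w\ge0$. In the two terms substitute $t=wu-\lambda(b\pm x)$ respectively. Then
\[
\varphi(u)\varphi(y\mp xw)=\varphi(b\pm x)\varphi(t),\qquad u-z\mp\frac{x\lambda}w=\frac{t-p}w ,
\]
and $u=z$ corresponds to $t=p\mp\lambda x$. Consequently
\begin{equation*}
\begin{split}
w^2\frac{\partial J}{\partial\lambda}={}&\varphi(b+x)\int_{p-\lambda x}^{p+\lambda x}(t-p)\varphi(t)\,dt\\
&+\bigl[\varphi(b+x)-\varphi(b-x)\bigr]\int_{p+\lambda x}^\infty(t-p)\varphi(t)\,dt .
\end{split}
\end{equation*}
The first term is nonpositive because $p\ge0$, and the second because $b\ge0$. \hfill$\Box$

\medskip
The last lemma lets us replace $B$ by a normal variable at all levels of deviation. Its proof adapts the induction of \citet{BGH} and uses their inequality (see also \citealp{Pin12})
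\begin{equation}
\label{BGH}
\bP\Bigl(\frac{z-c}{\sqrt{1-c^2}}\Bigr)+\bP\Bigl(\frac{z+c}{\sqrt{1-c^2}}\Bigr)\le2\bP(z),\qquad z\ge\sqrt3,\quad 0\le c<1 .
\end{equation}

\begin{lemma}
\label{lem4}
Let $Z=\sum c_i\eps_i$ be a finite sum with constant coefficients $0\le c_i\le a$, where $a>0$. Put $\sigma^2=\sum c_i^2$ and $C_0=1/\varphi(5)$. For all real $y$ and all $w\ge1$,
\[
\PP(Z>y)\le(1+2w^{-1/2})\,\PP\bigl(\sigma N+(C_0+w)a>y\bigr).
\]
\end{lemma}

\noindent{\bf Proof.} We first show, by induction on the number of nonzero coefficients, that
\begin{equation}
\label{shift}
\PP(Z>z+C_0a)\le\PP(\sigma N>z),\qquad z\ge0 .
\end{equation}
This is trivial when at most one coefficient is nonzero. If $z\ge\sqrt3\,\sigma$, condition on one sign, apply the induction hypothesis at $z\pm c_i\ge0$, and use~\eqref{BGH}. If $z<\sqrt3\,\sigma$, put $\nu=C_0a/\sigma$. For $\nu\ge3$, Hoeffding's inequality bounds the left side by $e^{-9/2}<\bP(\sqrt3)$. For $\nu<3$, the Berry--Esseen theorem bounds it by
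\[
\bP(z/\sigma+\nu)+a/\sigma\le\bP(z/\sigma)-\nu\varphi(5)+\nu/C_0=\bP(z/\sigma).
\]
This proves~\eqref{shift}, and with it the lemma for $y\ge C_0a$.

For $y<C_0a$, the normal probability $P$ in the statement is at least $1/2$. If $\sigma\ge a\sqrt w$, the Berry--Esseen theorem gives $\PP(Z>y)\le P+w^{-1/2}$. If $\sigma<a\sqrt w$, Chebyshev's inequality gives $1\le P+w^{-1}$. Either bound suffices. \hfill$\Box$

\section{Proofs}
\label{proofs}

\noindent{\bf Proof of Theorem~\ref{thm1}.} In this proof $C$ and $c$ denote positive constants depending only on $\alpha$. We write $\tO(y)$ for a quantity bounded in absolute value by $C(\log r)^Cy$.

\medskip
\noindent{\it Step 1. Reduction.} Adding a small independent centred normal variable to each $X_i$ preserves symmetry and unimodality, by Wintner's theorem \citep[Chapter~1]{DJ}. The set $\{S>x\sqrt Q\}$ is open in $\mathbb R^n$, so an upper bound on its probability passes to weak limits. We may therefore work in the setting of Section~\ref{approach}. For bounded $n$, inequality~\eqref{main} is trivial when $C$ is large, so let $n\ge1/\eta$.

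We shall prove that
\begin{equation}
\label{goal}
\PP(\Omega\cap\{S>xV\})\le(1+Cr^{-1/17})\,\bP(x),\qquad x\ge0 .
\end{equation}
This implies the theorem. Indeed, let $x=x_0(1+C'x_0^2/n)^{-1/2}$ with $C'\ge1/(2\eta)$. By~\eqref{QV}, $t_n>x_0$ implies $S>xV$ on $\Omega$. By~\eqref{D2}, $\PP(\Omega^c)\le Ce^{-cn}$. Since $x^2\le n/C'$, this is at most $Cn^{-1}\bP(x)$ when $C'$ is large. Thus~\eqref{main} holds at $x_0$. Relation~\eqref{zone} follows because $(1+x_0)(x_0-x)\to0$ for $x_0=o(n^{1/4})$.

As $\PP(S>0)\le1/2$, we may assume in~\eqref{goal} that $x\ge r^{-1/17}$. Condition on $(a_i)$ and on the signs up to the stopping time $\tau'$, and apply Lemma~\ref{lem4} to $B$ with $a=m$ and $w=r^{1/8}$. Since $\ell\le m$, formula~\eqref{rep} gives
\[
\PP(\Omega\cap\{S>xV\})\le(1+2r^{-1/16})\,\PP(\cR),
\]
where
\begin{gather*}
\cR=\Omega\cap\{G(\theta)>x\},\qquad G(\vartheta)=N\cos\vartheta+\psi\sin\vartheta,\\
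\theta=\arctan\frac Av,\qquad \psi=\frac{\sg DY+(C_0+3)r^{1/8}m}{A}.
\end{gather*}
Because $A\ge\sqrt{2r}\,m$, we have
\begin{equation}
\label{psi}
|\psi-\sg DY/A|\le Cr^{-3/8}.
\end{equation}

\medskip
\noindent{\it Step 2. Removal of atypical configurations.} On $\cR$ we have $N^2+\psi^2>x^2$. For $z\ge0$ put $u=\sqrt{(x^2+z-\psi^2)_+}$. Then $1+x\le(1+u)(1+|\psi|)$. Since $\bP(u)$ is comparable to $e^{-u^2/2}/(1+u)$, every event $\cB\subset\Omega$ determined by the sample satisfies
\begin{equation}
\label{weight}
\PP\bigl(\cB\cap\{N^2+\psi^2>x^2+z\}\bigr)\le C\,\bP(x)\,e^{-z/2}\,\EE[\omega\mathbf 1_{\cB}],
\end{equation}
where $\omega=(1+|\psi|)e^{\psi^2/2}$. By~\eqref{edge} and~\eqref{psi},
\[
\omega\le C(1+s)\exp\bigl\{s^2/2+Csr^{-3/8}+2\zeta^2/3\bigr\}.
\]
By~\eqref{zeta}, $\EE[e^{4\zeta^2/3}\mid D]\le9$. Considering $d\le r$ and $d>r$ separately, we find that $Cs_dr^{-3/8}-d^4/(24(2r+d)^3)$ is bounded above. The conditional Cauchy--Schwarz inequality and~\eqref{D1} now give
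\begin{equation}
\label{pi}
\begin{split}
\EE[\omega\mathbf 1_{\cB}]&\le C\sum_{d}\pi_d\,\PP(\cB\mid D=d)^{1/2},\\
\pi_d&=\frac{1+s_d}{\sqrt{2r+d}}\exp\Bigl\{-\frac{d^4}{24(2r+d)^3}\Bigr\}.
\end{split}
\end{equation}
Here $\sum_d\pi_d\le Cr^{3/4}$. Thus $\PP(\cR)\le Cr^{3/4}\bP(x)$, which proves~\eqref{goal} for bounded $r$. From now on $r$ is large.

The function $y\mapsto\sum_j\PP(|X_j|>y)$ is strictly decreasing and convex on $[0,\infty)$. Its inverse $g:(0,n]\to[0,\infty)$ is therefore decreasing and convex. Define $\Gamma_1<\dots<\Gamma_n$ by $a_i=g(\Gamma_i)$, and set $\Gamma_0=0$. Let $\cG$ be the part of $\cR$ on which the following hold:
\begin{itemize}
\item[(a)] $r^{7/16}\le D\le r^{3/4}\log r$;
\item[(b)] $\zeta^2\le3\log r$;
\item[(c)] $\psi^2\ge s^2-4\log r$;
\item[(d)] $N^2+\psi^2\le x^2+4\log r$;
\item[(e)] $|\Gamma_j-\Gamma_i-(j-i)|\le(\log r)^3\sqrt{j-i}$ for $0\le i<j\le2r+r/\log r$;
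\item[(f)] every block of $l$ consecutive indices in $[1,\tau')$ contains $ql$ signs equal to $\sg$, up to an error of $(\log r)^3\sqrt l$, where $q=(r+D)/(2r+D-1)$.
\end{itemize}
We claim that
\begin{equation}
\label{bad}
\PP(\cR\setminus\cG)\le Cr^{-1/16}\,\bP(x).
\end{equation}
The sum of $\pi_d$ over the values excluded by (a) is $O(r^{-1/16})$. If (c) fails, then $\omega\le r^{-2}(1+s)e^{s^2/2}$, and we use~\eqref{weight} and~\eqref{D1}. For (d), take $z=4\log r$ in~\eqref{weight}. By~\eqref{pi}, it remains to check that each of (b), (e), (f) fails with conditional probability at most $r^{-4}$, given any value of $D$ allowed by (a).

For (b) this is~\eqref{zeta}. For (f), note that given $D$ and $\sg$, the first $\tau'-1$ signs are a uniformly random arrangement of $r+D$ signs $\sg$ and $r-1$ signs $-\sg$. The inequality of \citet{Hoeff} for sampling without replacement and a union bound give the claim.

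Condition (e) is independent of $D$. The number of points $\Gamma_i$ in an interval $J\subset(0,n]$ is a sum of independent indicators with mean $|J|$. Apply Bernstein's inequality to all intervals with integer endpoints in $[0,\min(4r,n)]$. With probability at least $1-r^{-4}$, every interval $J$ in this range then contains $|J|+O((1+\sqrt{|J|})\log r)$ points. As $\min(4r,n)\ge(2+c)r$, this implies (e). Hence~\eqref{bad} holds.

\medskip
\noindent{\it Step 3. Estimates on $\cG$.} By (a), $r^{-1/16}/2\le s=\tO(r^{1/4})$. By (b), (c), \eqref{edge} and~\eqref{psi},
\begin{equation}
\label{sq}
\psi^2=s^2+\tO(1),\qquad (DY/A)^2=s^2+\tO(1).
\end{equation}
Let $H=G'(\theta)$. Then $G(\theta)^2+H^2=N^2+\psi^2$ and $\psi=G(\theta)\sin\theta+H\cos\theta$. Since $G(\theta)>x$, condition (d) gives $H=\tO(1)$ and $G(\theta)=x+\tO(1)$. So $\psi=x\sin\theta+\tO(1)$, and~\eqref{sq} yields
\begin{equation}
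\label{loc}
x\sin\theta=s+\tO(1),\qquad \psi=s+\tO(1).
\end{equation}
Call a quantity \emph{negligible} if it is $\tO(r^{-1/16}/(1+x))$. From $G(\theta+\beta)=G(\theta)\cos\beta+H\sin\beta$ we obtain:
\begin{equation}
\label{rot}
\text{if $\vartheta-\theta$ is negligible, then so is $(x-G(\vartheta))_+$.}
\end{equation}

Next, (f) gives $\tau'-\tau=2D+\tO(\sqrt D+D^2/r)$. Since $\tau'-2r=D$, condition (e) shows that
\begin{equation}
\label{ends}
\Gamma_{2r}-\Gamma_\tau\quad\text{and}\quad\Gamma_{\tau'}-\Gamma_{2r}\quad\text{both equal}\quad D+\tO(\sqrt D+D^2/r).
\end{equation}
For $\Gamma_\tau\le z\le\Gamma_{\tau'}$, the number of $i\in I$ with $\Gamma_i\le z$ is $q(z-\Gamma_\tau)+\tO(\sqrt D)$, again by (e) and (f). So the empirical distribution function of these points is within $\tO(D^{-1/2})$ of the uniform one on $[\Gamma_\tau,\Gamma_{\tau'}]$. Let $\bar g$ be the mean value of $g$ on this interval. The variation of $g$ there is $2\ell$, and therefore
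\begin{equation}
\label{Yg}
Y=\bar g+\tO(\ell/\sqrt D).
\end{equation}

Put $\xi=a_{2r}$. We now show that, if $s\ge r^{1/32}$, then
\begin{equation}
\label{flat}
\frac\ell m=\tO(s^{-1}),\qquad \frac{A^2}{\tau'm^2}=1+\tO(s^{-2}),\qquad \frac\xi m=1+\tO(s^{-2}).
\end{equation}
Let $\rho=\ell/m$ and $\chi=(m^2+\kappa\ell^2)/Y^2$. Then $(DY/A)^2=s^2(2r+D)/(2r\chi+D)$, so~\eqref{sq} gives $\chi=1+\tO(s^{-2})$. By (b) and $s^2\le D$, we have $Y/m\le1+\tO(\rho/s)$. Thus
\[
1+\kappa\rho^2=\chi Y^2/m^2\le1+\tO(s^{-2}+\rho/s).
\]
It follows that $\rho=\tO(1/s)$, and then that $Y/m=1+\tO(s^{-2})$. This proves the first two relations.

By~\eqref{Yg} we now have $m-\bar g=\tO(ms^{-2})$. The gap between $g$ and its chord over $[\Gamma_\tau,\Gamma_{\tau'}]$ is a nonnegative concave function with mean $m-\bar g$. It is therefore at most $2(m-\bar g)$ everywhere. By~\eqref{ends} and $D/r=\tO(1/s)$, the value of the chord at $\Gamma_{2r}$ is $m+\tO(\ell/s)$. This proves the third relation in~\eqref{flat}.

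Finally, define
\[
s_*=x\Bigl(\frac{2r\xi^2}{2r\xi^2+v_{2r}^2}\Bigr)^{1/2},
\]
which depends only on $x$ and $(a_i)$. We have $0\le v_{2r}^2-v^2\le D\xi^2$ and $\xi\le2m$. If $s<r^{1/32}$, these bounds and~\eqref{loc} give $s_*\le2x\sin\theta<r^{1/16}$. If $s\ge r^{1/32}$, then~\eqref{flat} and~\eqref{loc} give $s_*=(1+\tO(1/s))\,x\sin\theta=s+\tO(1)$. Consequently
\begin{equation}
\label{cases}
s_*\le r^{1/16}\ \Rightarrow\ s\le2r^{1/16},\qquad\quad s_*>r^{1/16}\ \Rightarrow\ s=s_*+\tO(1).
\end{equation}

\medskip
\noindent{\it Step 4. Comparison with Lemma~\ref{lem3}.} Put $x_-=x-r^{-1/17}/(1+x)>0$. For every sequence $(a_i)$ satisfying (e), we construct a number $v_*\ge0$ and a nonnegative nondecreasing function $\mu_*$, both depending only on $x$ and $(a_i)$, such that on $\cG$
\begin{equation}
\label{comp}
v_*N+\sg\int_0^u\mu_*>x_-\sqrt{v_*^2+\mu_*(u)^2}\qquad\text{for all }u\in[s_{D-1},s_D].
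\end{equation}
Note that $0\le s-u\le r^{-1/2}$ for these $u$.

\smallskip
{\it Case 1: $s_*\le r^{1/16}$.} Let $\delta=r^{-1/8}$, and define
\[
f(z)=g(\Gamma_{2r}+z\sqrt{2r}),\qquad \mu(z)=\frac{f(z)+f(-z)}2 .
\]
By (e), these functions are defined for $|z|\le3r^{1/16}$. The function $\mu$ is even and convex, hence nondecreasing for $z\ge0$. Take
\[
v_*=v_{2r},\qquad \mu_*(u)=\sqrt{2r}\;\mu\bigl(\min\{(u-\delta)_+,\,2r^{1/16}\}\bigr).
\]
Write $\Gamma_\tau=\Gamma_{2r}-u_1\sqrt{2r}$ and $\Gamma_{\tau'}=\Gamma_{2r}+u_2\sqrt{2r}$, and put $p=u-\delta\ge s/2$. By~\eqref{cases}, $D=O(r^{9/16})$. Hence, by~\eqref{ends}, the numbers $u_1$, $u_2$ and $D/\sqrt{2r}$ are all $u+\tO(r^{-7/32})$, and so lie in $[p,p+2\delta]$.

On $[-u_1,u_2]$ we have $0\le f\le2m$. Therefore~\eqref{Yg} gives
\[
\frac{DY}{\sqrt{2r}}=\frac12\int_{-u_1}^{u_2}f+O(m\delta)=\int_0^p\mu+O(m\delta).
\]
Together with~\eqref{psi}, this shows that
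\begin{equation}
\label{num}
\psi A=\sg\int_0^u\mu_*+O(A\delta).
\end{equation}
Further, $f(-p)\le a_\tau$, and by convexity
\[
f(p)\le f(u_2)+(u_2-p)\,\frac{f(-p)-f(p)}{2p}\le a_{\tau'}+\frac{2m\delta}p .
\]
Hence $\mu(p)\le m(1+\delta/p)$, and
\begin{equation}
\label{den}
\mu_*(u)\le A(1+2\delta/s).
\end{equation}

Let $V_1^2=v_*^2+A^2$ and $\theta_1=\arctan(A/v_*)\le\theta$. Since $v_*-v\le\sqrt D\,\xi$,
\[
\sin(\theta-\theta_1)=\frac{A(v_*-v)}{VV_1}\le\sqrt{2D/r}\,\sin\theta .
\]
By~\eqref{loc}, $(1+x)\sin\theta=\tO(1+s)=\tO(r^{1/16})$, so $\theta-\theta_1$ is negligible. The error in~\eqref{num}, divided by $V_1$, is $O(\delta\sin\theta)$, which is also negligible. By~\eqref{rot}, the ratio $(v_*N+\sg\int_0^u\mu_*)/V_1$ is thus at least $x$ minus a negligible quantity. In particular, it is positive. By~\eqref{den},
\[
\sqrt{v_*^2+\mu_*(u)^2}\le V_1\bigl(1+C\delta s^{-1}\sin^2\theta\bigr).
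\]
Changing the denominator therefore reduces this lower bound by at most
\[
Cx\delta s^{-1}\sin^2\theta=\tO\Bigl(\frac{\delta(1+s)^2}{s(1+x)}\Bigr).
\]
This is negligible because $r^{-1/16}/2\le s\le2r^{1/16}$. So~\eqref{comp} holds for large $r$.

\smallskip
{\it Case 2: $s_*>r^{1/16}$.} Let $j=2r+\lfloor s_*\sqrt{2r}\rfloor$. Take $v_*=v_j$ and the constant function $\mu_*=\sqrt j\,\xi$. By~\eqref{cases}, the relations~\eqref{flat} apply and $s=s_*+\tO(1)$. By~\eqref{loc} and~\eqref{psi}, $\sg=1$. Since $D=s\sqrt{2r}+O(s^2)$,
\begin{equation}
\label{jt}
j-\tau'=\tO(\sqrt r),\qquad v_*^2-v^2=\tO(m^2\sqrt r).
\end{equation}

We need a lower bound for $v$. Let $l=\lfloor Ds(\log r)^{-K}\rfloor$, where $K$ is a large constant. Then $\tau'+l\le2r+r/\log r$. By convexity of $g$, (e), \eqref{ends} and~\eqref{flat},
\[
a_{\tau'}-a_{\tau'+l}\le2\ell\,\frac{\Gamma_{\tau'+l}-\Gamma_{\tau'}}{\Gamma_{\tau'}-\Gamma_\tau}\le\frac{4\ell\, l}D\le\frac m4 .
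\]
Also $a_{\tau'}=m-\ell\ge3m/4$. Thus $v^2\ge lm^2/4$, and~\eqref{jt} gives $v_*^2/v^2=1+\tO(s^{-2})$.

Put $\theta_*=\arctan(\mu_*/v_*)$. Using~\eqref{flat}, \eqref{jt} and $r^{-1/2}=\tO(s^{-2})$, we get $\tan\theta_*=(1+\tO(s^{-2}))\tan\theta$. Hence $\theta_*-\theta=\tO(s^{-2}\sin\theta)$. By~\eqref{loc} this is $\tO(1/(s(1+x)))$, which is negligible.

Finally, \eqref{edge}, (b) and~\eqref{psi} give $\psi\le u+\tO(r^{-3/8})$, while $(1+x)\sin\theta_*=\tO(r^{1/4})$. So replacing $\psi$ by $u$ in $G(\theta_*)$ lowers it by at most a negligible quantity. In view of~\eqref{rot}, this proves~\eqref{comp}.

\medskip
\noindent{\it Step 5. Conclusion.} Condition on a sequence $(a_i)$ satisfying (e). The variables $D$, $\sg$ and $N$ are independent of it and of each other. Let $P(u)$ be the probability, with respect to $\sg$ and $N$, of the inequality in~\eqref{comp} at a fixed $u$. By~\eqref{comp}, \eqref{D2} and Lemma~\ref{lem3},
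\begin{equation*}
\begin{split}
\PP\bigl(\cG\mid(a_i)\bigr)&\le\sum_{1\le d\le r^{3/4}\log r}\PP(D=d)\inf_{s_{d-1}\le u\le s_d}P(u)\\
&\le\bigl(1+\tO(r^{-1/4})\bigr)\int_0^\infty2\varphi(u)P(u)\,du\le\bigl(1+\tO(r^{-1/4})\bigr)\,\bP(x_-).
\end{split}
\end{equation*}
Since $\varphi(u)\le(1+u)\bP(u)$ for $u\ge0$, we have $\bP(x_-)\le\exp\{r^{-1/17}\}\,\bP(x)$. Together with~\eqref{bad}, this proves~\eqref{goal}. \hfill$\Box$

\bigskip
The remaining proofs use the following form of the theorem of \citet{Feller}. Let $Z_i$ be independent centred variables with $|Z_i|\le\lambda$ and $\sum\EE Z_i^2=1$. There is an absolute constant $c>0$ such that, for $0\le y\le c/\lambda$,
\begin{equation}
\label{F1}
\PP\Bigl(\sum Z_i>y\Bigr)=\bP(y)\exp\bigl\{O(\lambda(1+y^3))\bigr\}.
\end{equation}
If $Z_i=c_i\eps_i$, the exponent is, more precisely,
\begin{equation}
\label{F2}
-\frac{y^4}{12}\sum c_i^4+O\bigl(\lambda(1+y)+\lambda^4y^6\bigr).
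\end{equation}

\medskip
\noindent{\bf Proof of Theorem~\ref{thm2}.} Write $X_i=F^{-1}(U_i)$ with independent uniform $U_i$. Put $\xi_1=F^{-1}(\alpha_n)$, $\xi_2=F^{-1}(1-\alpha_n)$ and $\Delta=\xi_2-\xi_1$. Let $W_i$ be the point of $[\xi_1,\xi_2]$ nearest to $X_i$, and let $\sigma^2$ be its variance. Each endpoint carries mass at least $\alpha_n$, so $\Delta\le\sigma\sqrt{2n/k}$.

By unimodality, $F^{-1}$ is continuous, concave up to some point and convex after it. Comparing its slopes with chords of length $\alpha_n/4$ and using~\eqref{doubling}, we see that it is Lipschitz with constant $O(\Delta/\alpha_n)$ on $[3\alpha_n/4,1-3\alpha_n/4]$.

Choose $z=z_n=o(k^{1/6})$ with $(1+x_n)/z\to0$. Let $N_1$ and $N_2$ count the $U_i$ below $\alpha_n$ and below $1-\alpha_n$. By Bernstein's inequality, the following hold outside an event of probability $O(e^{-cz^2})=o(\bP(x_n))$. The numbers $N_1$ and $nU_{k+1:n}$ are within $z\sqrt k$ of $k$, the numbers $N_2$ and $nU_{n-k:n}$ are within $z\sqrt k$ of $n-k$, and
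\[
\Bigl|\sum(W_i-\EE W_i)\Bigr|\le z\sigma\sqrt n,\qquad \Bigl|\sum(W_i-\EE W_i)^2-n\sigma^2\Bigr|\le z\Delta\sigma\sqrt n .
\]
As in \citet[Lemma~2.1]{Gr16}, we use the identities
\[
\sum W_i=N_1\xi_1+\sum_{N_1<i\le N_2}X_{i:n}+(n-N_2)\xi_2,\qquad n\EE W_1=k\xi_1+n\mu_n+k\xi_2 .
\]
They show that $n(T_n-\mu_n)-\sum(W_i-\EE W_i)$ is a sum of at most $2z\sqrt k$ terms $\pm(X_{i:n}-\xi_j)$. Each term is $O(\Delta z/\sqrt k)$ by the Lipschitz bound. Likewise $\widehat W_i-W_i=O(\Delta z/\sqrt k)$, and this difference vanishes for all but $4k$ indices. Hence $\hs=\sigma(1+O(z/\sqrt k))$, and
\[
\frac{\sqrt n\,(T_n-\mu_n)}{\hs}=\frac{\sum(W_i-\EE W_i)}{\sigma\sqrt n}+O\Bigl(\frac{z^2}{\sqrt k}\Bigr).
\]
Since $z^3/\sqrt k\to0$, the assertion follows from~\eqref{F1} with $\lambda=\sqrt{2/k}$ for $1\le x\le x_n$, and from the Berry--Esseen theorem for $0\le x\le1$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm3}.} (i) Write $x=x_n$. For the upper bound we may smooth $F$ as in Step~1. Formula~\eqref{rep} and the law of $D$ do not depend on unimodality. By~\eqref{D2}, $\PP(D>2x\sqrt r)\le e^{-(1+o(1))x^2}$. If $D\le2x\sqrt r$, then $\tau'<n$, and~\eqref{rep} gives
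\[
|S|\le|B|+(D+1)a_\tau,\qquad Q\ge v^2+(1-2k/n)\,ra_\tau^2-2S^2/n .
\]
By the Cauchy--Schwarz inequality, $t_n>x$ then implies
\[
\frac{B^2}{v^2}+\frac{(D+1)^2}r\ge(1-o(1))\,x^2 .
\]
Hoeffding's inequality gives $\PP(B^2\ge yv^2\mid D)\le2e^{-y/4}$ for every real $y$. For $d\le2x\sqrt r$, \eqref{D1} gives
\[
\PP(D=d)\le r^{-1/2}\exp\{-(d+1)^2/(4r)+o(x^2)\}.
\]
Summing over $d$, we obtain $\PP(t_n>x)\le\exp\{-(1+o(1))x^2/4\}$, uniformly in $F$.

For the lower bound, let $X_1$ take each of the values $\pm1$ with probability $(k+x\sqrt k/2)/n$, and the value $0$ otherwise. Let $N_\pm$ be the numbers of observations equal to $\pm1$. Fix $\gamma>0$. If
\[
N_-\le k\qquad\text{and}\qquad N_+\ge k+(1+\gamma)x\sqrt k,
\]
then $t_n\ge(N_+-k)/\sqrt{N_+}>x$ for large $n$. The two events are positively correlated, because the conditional law of $N_+$ is stochastically decreasing in $N_-$. By~\eqref{F1}, their probabilities are $\exp\{-(1+o(1))x^2/8\}$ and $\exp\{-(1+o(1))(1+2\gamma)^2x^2/8\}$. Letting $\gamma\to0$ proves (i).

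(ii) Put $x=cn^{1/4}$, $y=x(1+x^2/n)^{-1/2}$, $S_0=\sum X_i$ and $V_0^2=\sum X_i^2$. We have $S\ge S_0-2k$. Winsorization does not increase the sample variance, so $Q\le V_0^2-S_0^2/n$. Hence $S_0>yV_0+2k$ implies
\[
x\sqrt Q\le xV_0\sqrt{1-y^2/n}=yV_0<S .
\]
Condition on the $|X_i|$ and apply~\eqref{F2} with $c_i=|X_i|/V_0$, at the point $y+2k/V_0$. Almost surely, $V_0^2/n\to1/3$, $n\sum c_i^4\to9/5$ and $yk/V_0\to0$. Also $\bP(y)/\bP(x)\to e^{c^4/2}$. By Fatou's lemma, the lower limit in (ii) is at least $\exp\{c^4/2-3c^4/20\}=e^{7c^4/20}$. \hfill$\Box$

\end{document}
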